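# S-DOCO: The Number of Distinct Decisions Needed for Sublinear Regret Against Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies distributed online optimization of strongly convex costs by $n$ agents, where a fraction of at most $\delta<1$ is adversarial and the trusted agents form a connected dominating set. If all non-adversarial agents must take the same decision, their worst-case regret is linear in the horizon $T$. We determine how many distinct decisions per step are needed to avoid this. For smooth costs and unconstrained decisions, with a fixed condition number and $\delta$ bounded away from one, the answer in the worst dimension is $\Theta(1+\delta\ln n)$. A randomized algorithm with this many decisions has expected network regret $O(\ln T)$, even against an adversarial majority and without redundancy or cluster assumptions. Below this threshold, and above a constant number $k$ of decisions, the optimal coefficient of $T$ decays exponentially in $k/\delta$. For worst-case constraint sets and $k\le\delta n/2$, it decays only as $\delta^2/k^2$. The general algorithm is not computationally efficient. For smooth unconstrained problems with small $\delta$, a polynomial-time variant with only two decisions lowers the coefficient of $T$ from order $\delta^2$ to $e^{-\Omega(1/\delta)}$.

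**Keywords:** resilient online optimization; adversarial attack; trusted nodes; set agreement; randomized rounding

**MSC:** 68M14; 90C25

## 1. Introduction

In distributed optimization, a network of agents seeks one decision that serves all of them [1]. When some agents are compromised, the natural target is

$$\min_x\ \sum_{i\in H^\star}f^i(x),\tag{1}$$

where $f^i$ is the cost of agent $i$ and $H^\star$ is the unknown set of non-adversarial agents.

An attacker can invent a cost function and otherwise behave correctly, so (1) cannot be solved in general [2,3]. Exact solutions require redundant costs [4], and heterogeneous costs leave an error floor that no aggregation rule removes [5,6]. Filtering methods therefore aim at some convex combination of the costs [2,3]. With a connected dominating set (CDS) of trusted nodes, such weaker guarantees survive any number of attackers [7].

The online problem is in a similar state. Sahoo et al. [8] bounded a regret defined by convex combinations. Dong et al. [9] showed that a class of robust aggregation rules has linear regret in adversarial environments. Kong et al. [10] posed the strongest goal, polylogarithmic regret for the unweighted sum over $H^\star$ against arbitrarily many attackers, and proposed the R-DOCO algorithm for it. Proposition 1 below shows that their individual regret bound cannot hold for any algorithm. Their *network regret* evaluates each cost at its owner's decision. This regret is linear under consensus, but logarithmic if every agent learns alone.

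The real question is therefore how much agreement can be kept. We measure agreement as in $k$-set agreement [11]: at most $k$ distinct decisions may be in use at each step. This is the relevant measure when every model, set-point or meeting place has to be supplied separately. Consensus is $k=1$, and learning alone is $k=n$.

Assume a trusted CDS, strongly convex costs, and an adversarial fraction of at most $\delta$, bounded away from one. Our results are as follows, with lower bounds holding in sufficiently high dimension.

- For smooth unconstrained problems with a fixed condition number, sublinear expected network regret requires $\Theta(1+\delta\ln n)$ decisions. This many already give regret $O(\ln T)$.
- Between a constant and that threshold, the coefficient of $T$ is $e^{-\Theta(k/\delta)}$. For small $\delta$, this exponential rate is attained in polynomial time for every $k\ge2$.
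- Under the assumptions of [10], which include a constraint set, the worst-case coefficient is $\Theta(\delta^2/k^2)$ for $k$ between a constant and $\delta n/2$.

Several earlier approaches use more than one decision. Clustered robust learning [12,13] assumes that the agents form clusters, and list-decodable learning [14] has an error that depends on the spread of the honest data. Christiano [15] bounded the regret of all subsets of users simultaneously, without limiting the number of distinct decisions. The closest static problems come from fair selection. Li et al. [16] studied coalitions that compare total distances in metric clustering, where only approximate guarantees are possible. Cheng et al. [17] used lotteries to obtain stability for ordinal preferences. To our knowledge, no earlier work gives an exact total-cost guarantee for general smooth strongly convex costs with logarithmically many decisions, or shows that the logarithm is necessary.

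Section 2 gives the model. Section 3 presents the algorithms and the properties of their rounding step. Section 4 contains the main results and their proofs, Section 5 gives an example, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^d$, $\mathbf e_j$ is the $j$th unit vector, and $\Pi_\Omega$ is the projection onto $\Omega$. We write $a_+=\max\{a,0\}$, $\ln^+a=(\ln a)_+$ and $\operatorname{Var}(x)=\mathbb E\|x-\mathbb Ex\|^2$.

## 2. Network Model and Problem Formulation

### 2.1. Network Model

The agents are the $n\ge3$ nodes of an undirected graph $\mathcal G$. As in [7,10], each node is trusted, normal or adversarial. The $n_t\ge1$ trusted nodes cannot be compromised. Before the first step, the attacker chooses at most $F$ of the other nodes, where $1\le F\le n-n_t$. These nodes collude, observe all communication and send arbitrary messages. The remaining nodes form $H^\star$, and $n_0=|H^\star|$.

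The algorithm knows $\mathcal G$, the trusted nodes and $F$, but not $n_0$. The choice $F=n-n_t$ is always allowed. Put

$$\delta=F/n,\qquad\alpha=1-\delta,\qquad h=n-F=\alpha n.$$

**Definition 1.** *A CDS is a set of nodes that induces a connected subgraph and contains a neighbor of every node outside it.*

**Assumption 1.** *The trusted nodes form a CDS of $\mathcal G$.*

**Remark 1.** *Under Assumption 1, there is a spanning tree with a trusted root in which every untrusted node is a leaf. On this tree, an adversarial node can alter only its own report. We allow one downward and one upward pass per time step. If a round trip takes $\tau$ steps, one can interleave $\tau$ copies of the algorithm [18]. This leaves our terms linear in $T$ unchanged and multiplies the others by at most $\tau$. Our lower bounds allow unlimited communication.*

### 2.2. Problem Formulation

At step $t$, node $i$ takes a decision $x_i(t)$ and then learns its cost $f_t^i$. The costs of the nodes in $H^\star$ are arbitrary sequences fixed in advance. Following [10], the individual regret and the network regret are

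$$Reg_T^j=\sum_{t=1}^T\sum_{i\in H^\star}\big(f_t^i(x_j(t))-f_t^i(z^\star)\big),\qquad Reg_T=\sum_{t=1}^T\sum_{i\in H^\star}\big(f_t^i(x_i(t))-f_t^i(z^\star)\big),\tag{2}$$

where $z^\star$ is the feasible point minimizing $\sum_t\sum_{i\in H^\star}f_t^i$. We consider two classes of problems. The first is that of [10].

**Assumption 2 (Constrained problems).** *Decisions lie in a closed convex set $\Omega\subset\mathbb R^d$. Each cost is $\mu$-strongly convex and differentiable on $\Omega$, with gradient norm at most $L$.*

**Assumption 3 (Smooth unconstrained problems).** *Decisions range over $\mathbb R^d$. Each cost $f$ is $\mu$-strongly convex, has a $\beta$-Lipschitz gradient, and satisfies $\|\nabla f(0)\|\le G$. We write $\kappa=\beta/\mu$.*

A function is *admissible* if it satisfies the assumption in force. Under Assumption 3, let $\Omega$ be the ball of radius $R=G/\mu$ about the origin, and let $L=(1+\kappa)G$. In both cases, $z^\star\in\Omega$, admissible functions are $L$-Lipschitz on $\Omega$, and the diameter of $\Omega$ is at most $D=2L/\mu$.

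The next statement is the indistinguishability argument of [2], applied to (2).

**Proposition 1.** *Let $j$ be a trusted node. For every algorithm, there is a scalar instance, satisfying Assumption 3 and also Assumption 2 with $L=2G$, on which*

$$\mathbb E\,Reg_T^j\ge\frac{\alpha\delta^2}{8}\,\frac{nG^2}{\mu}\,T.$$

**Proof.** Give $F$ untrusted nodes the cost $\frac\mu2x^2-Gx$ and all other nodes the cost $\frac\mu2x^2$, with $\Omega=[-G/\mu,G/\mu]$. These $F$ nodes follow the protocol, and they are either all normal or all adversarial. The law of $x=x_j(t)$ is the same in both cases. The two regrets at step $t$ are $\frac{\mu n}2(x-\delta G/\mu)^2$ and $\frac{\mu h}2x^2$, whose sum is at least $h\delta^2G^2/(4\mu)$. □

Hence Theorem 1 of [10] cannot hold as stated. Inequality (27) in its proof compares weighted and unweighted sums whose terms can have either sign. We therefore study the network regret, under the following restriction.

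**Definition 2.** *An algorithm is $k$-valued if, at every step of every execution, the decisions of the non-adversarial nodes take at most $k$ distinct values.*

For $k=1$, the two regrets coincide and Proposition 1 applies.

## 3. S-DOCO Algorithm

### 3.1. Algorithm Design

Let $\mathcal H$ be the family of all sets of at least $h$ nodes, so that $H^\star\in\mathcal H$. For each $H\in\mathcal H$, the root maintains a weight $w_H$ and the decision $z_H$ that $H$ would take on its own. Treating subsets as specialists is an idea from [15,19]. The main task is to replace these exponentially many decisions by a few.

---

**Algorithm 1: S-DOCO: Set-Agreement Distributed Online Convex Optimization**

**Input:** integers $m\ge1$ and $s\ge0$, and numbers $\varepsilon\in[0,1]$ and $\eta>0$. Set $w_H(1)=1$ and choose $z_H(1)\in\Omega$.

**for** $t=1$ **to** $T$ **do**

*Rounding Step:* The root normalizes the weights to a probability vector $P$. It draws $x_1(t),\dots,x_n(t)$ by rules R1–R4 below and sends them to the nodes.

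*Report Step:* Node $i$ reports $f_t^i$. The root replaces a missing or inadmissible report by its own cost function.

*Update Step:* For each $H\in\mathcal H$, the root computes

$$r_t(H)=\sum_{i\in H}\big(\mathbb E_tf_t^i(x_i(t))-f_t^i(z_H(t))\big),\qquad w_H(t+1)=w_H(t)e^{\eta r_t(H)},\tag{3a}$$

$$z_H(t+1)=\Pi_\Omega\Big[z_H(t)-\frac1{\mu t|H|}\sum_{i\in H}\nabla f_t^i(z_H(t))\Big].\tag{3b}$$

**end**

---

Here $\mathbb E_t$ integrates the reported function, held fixed, against the law of the rounding step.

We now fix one step and omit $t$. Let $p_i=\sum_{H\ni i}P_H>0$, and let $\nu_i$ be the law $P$ conditioned on $i\in H$. If node $i$ played $z_H$ with $H\sim\nu_i$, then $\sum_HP_Hr(H)$ would be zero. Reducing the number of decisions introduces an error, which we offset by using strong convexity at a midpoint. The first lemma allows a single midpoint to serve many nodes, however unequal the $p_i$ are.

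**Lemma 1.** *There are numbers $\theta_{Hi}\in[0,1]$, zero for $i\notin H$, and a probability vector $Q$ on $\mathcal H$ such that, with $u_i=\sum_HP_H\theta_{Hi}$,*

$$\sum_i\theta_{Hi}=|H|/2,\qquad\alpha P_H\theta_{Hi}\le2u_iQ_H.\tag{4}$$

**Proof.** Fix $\iota>0$ and $v\in[\iota,1+\iota]^n$. For $i\in H$, put $\theta_{Hi}=v_iq_H/(1+v_iq_H)$, where $q_H>0$ is the unique number for which $\sum_{i\in H}\theta_{Hi}=|H|/2$. The resulting vector $u$ lies in $[0,1]^n$ and depends continuously on $v$. By Brouwer's theorem, some $v$ satisfies $v_i=u_i+\iota$ for all $i$. Since $\theta_{Hi}=v_iq_H(1-\theta_{Hi})$ for $i\in H$,

$$n\ge\sum_i\frac{u_i}{v_i}=\sum_HP_Hq_H\sum_{i\in H}(1-\theta_{Hi})\ge\frac h2\sum_HP_Hq_H.$$

Also $\theta_{Hi}\le(u_i+\iota)q_H$. Every $P_H$ is positive, so the $q_H$ stay bounded as $\iota\to0$. Pass to a convergent subsequence, and choose a probability vector with $Q_H\ge\frac\alpha2P_Hq_H$. □

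For $u_i>0$, define the law $\nu_i^+(H)=P_H\theta_{Hi}/u_i$, and let $z_i^+$ be the mean of $z_H$ under it. For $u_i=0$, choose $z_i^+$ arbitrarily. Put

$$W=\sum_{H,i}P_H\theta_{Hi}\|z_H-z_i^+\|^2.$$

**Lemma 2.** *There are anchors $b_H\in\Omega$, taking at most $4/\alpha$ values, such that the offsets $o_H=z_H-b_H$ satisfy*

$$S:=\sum_HP_H\|o_H\|^2\le16W/h.\tag{5}$$

**Proof.** We use greedy ball selection, as in [20]. Let

$$\rho_H^2=\frac4{|H|}\sum_i\theta_{Hi}\|z_H-z_i^+\|^2,\qquad B_H=\{i:\|z_H-z_i^+\|\le\rho_H\}.$$

By Markov's inequality, the nodes outside $B_H$ have total weight $\sum\theta_{Hi}$ at most $|H|/4$. Thus (4) gives $|B_H|\ge h/4$.

Scan the sets $H$ in increasing order of $\rho_H$. Mark $H$ if $B_H$ is disjoint from $B_{H'}$ for every previously marked $H'$. At most $4/\alpha$ sets are marked. Every $H$ has a marked $H'$ with $\rho_{H'}\le\rho_H$ and $B_H\cap B_{H'}\ne\emptyset$. Taking $b_H=z_{H'}$ gives $\|o_H\|\le2\rho_H$, and (5) follows. □

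Put $\ell=F/m$. The rounding step has four rules, each using fresh randomness.

**R1 (Grouping).** Draw $H^1,H^2,\dots$ independently from $P$, and let $H_i$ be the first of them that contains $i$. Then $H_i\sim\nu_i$. Put $C_H=\{i:H_i=H\}$ and $N_H=|C_H|$. This is correlated sampling [21,22].

**R2 (Thinning).** Put $\gamma_H=0$ if $N_H\le s$, and $\gamma_H=\min\{1,N_H/\ell\}$ otherwise. Lay half-open intervals of lengths $\gamma_H$ end to end. Select $H$ if its interval meets $U+\mathbb Z$, where $U$ is uniform on $[0,1)$; this happens with probability $\gamma_H$. Set

$$y_H=b_H+o_H/\gamma_H\ \text{ if $H$ is selected},\qquad y_H=b_H\ \text{ otherwise},$$

and let $x_i=y_{H_i}$. This combines systematic sampling [23] with inverse-probability weighting [24].

**R3 (Shared midpoint).** Draw $H',H''$ independently from $Q$. Each node with $u_i>0$ tosses three coins, with success probabilities

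$$\theta_{H_ii},\qquad\frac{\alpha\nu_i^+(H')}{2Q_{H'}},\qquad\frac{\alpha\nu_i^+(H'')}{2Q_{H''}}.$$

These are at most one by (4). If all three succeed, replace $x_i$ by $(z_{H'}+z_{H''})/2$.

**R4 (Anchor mixing).** For each $i$, with probability $\varepsilon$, draw $\tilde H_i\sim\nu_i$ and replace $x_i$ by $y_{H_i}+(b_{\tilde H_i}-b_{H_i})/2$.

### 3.2. Properties of the Rounding Step

The logarithm in our results comes from the following estimate.

**Lemma 3.** *For every nonincreasing $\psi:\{0,1,\dots\}\to[0,\infty)$ and every $H\in\mathcal H$,*

$$\mathbb E\Big[\psi(N_H)\sum_{i\in C_H}p_i\Big]\le P_H\sum_{l=1}^n\psi(l).\tag{6}$$

**Proof.** Let $A_j=H\setminus(H^1\cup\dots\cup H^{j-1})$. At the first $j$ with $H^j=H$ we have $C_H=A_j$, and all later sets $A_j$ are empty. Since $H^j$ is independent of $A_j$, the left side of (6) equals

$$P_H\sum_{j\ge1}\mathbb E\Big[\psi(|A_j|)\sum_{i\in A_j}p_i\Big]=P_H\,\mathbb E\sum_{j\ge1}\psi(|A_j|)\big(|A_j|-|A_{j+1}|\big).$$

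The $j$th summand on the right is at most $\sum_{l=|A_{j+1}|+1}^{|A_j|}\psi(l)$. These ranges of $l$ are disjoint. □

Let $\bar z_i$ be the mean of $z_H$ under $\nu_i$, and define

$$Y=\sum_HP_H\sum_{i\in H}\|z_H-\bar z_i\|^2,\qquad\Gamma=\frac{\alpha^3\mu n}{256},\qquad\Delta=\sum_HP_Hr(H).$$

**Lemma 4.** *Let $f^1,\dots,f^n$ be admissible. Suppose that either*

*(i) $s=\lfloor\ell\rfloor$, or*

*(ii) Assumption 3 holds and $\beta\ell\big(1+\ln^+\frac\ell{s+1}\big)\le\Gamma$.*

*Then the following statements hold.*

*(a) If $\varepsilon=0$, there are at most $m+2+4/\alpha$ distinct decisions, and $\Delta\le L^2s^2/(2\Gamma)$. In case (i), all decisions lie in $\Omega$.*

*(b) If (ii) holds, $s=0$ and $\varepsilon=\Gamma/(\beta n)$, there are at most $\frac4\alpha(m+1+\frac4\alpha)+1$ distinct decisions. Moreover, $\mathbb Ex_i=\bar z_i$ and $\Delta\le-\varepsilon\mu Y/4$.*

**Proof.** *Counting.* The groups other than that of $H^1$ contain at most $F$ nodes in total. Hence $\sum_H\gamma_H\le m+1$, and at most $m+1$ sets are selected. The pair $(y_H,b_H)$ therefore takes at most $m+1+4/\alpha$ values. Rule R3 adds one point. Rule R4 combines a pair with one of at most $4/\alpha$ anchors, and these combinations include $y_H$ itself. This proves both counts. In case (i), every $\gamma_H$ is zero or one, so $y_H\in\{b_H,z_H\}\subset\Omega$.

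*The cost of R2.* Condition on R1. If $N_H>s$, then $y_H$ has mean $z_H$ and variance $(\gamma_H^{-1}-1)\|o_H\|^2$. The conditional mean of $f^i(y_{H_i})$ is thus at most $f^i(z_{H_i})+E_i$, where, for $H=H_i$,

$$E_i=\begin{cases}L\|o_H\|,&N_H\le s,\\ \frac\beta2(\gamma_H^{-1}-1)\|o_H\|^2,&s<N_H<\ell,\\ 0,&\text{otherwise.}\end{cases}$$

The middle case does not occur under (i). For the first case, apply Lemma 3 with $\psi(l)=\mathbf 1\{l\le s\}$. For the middle case, apply it with

$$\psi(l)=\frac{\ell\,\mathbf 1\{l\le\ell\}}{\max\{l,s+1\}},\qquad\sum_{l\ge1}\psi(l)\le\ell\Big(1+\ln^+\frac\ell{s+1}\Big).$$

Using $\sum_HP_H\|o_H\|\le\sqrt S$, we obtain

$$\sum_ip_i\,\mathbb EE_i\le Ls\sqrt S+\Gamma S/2.\tag{7}$$

*The gain from R3.* The three coins of node $i$ all succeed with probability $(u_i/p_i)\alpha^2/4$. On this event, $H_i,H',H''$ are independent with law $\nu_i^+$. Given R1, the event is independent of the selection in R2. Strong convexity gives

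$$f\Big(\frac{z+z'}2\Big)\le\frac{f(z)+f(z')}2-\frac\mu8\|z-z'\|^2.\tag{8}$$

Since $E_i\ge0$, the decision after R3 therefore satisfies

$$p_i\,\mathbb Ef^i(x_i)\le\sum_{H\ni i}P_Hf^i(z_H)+p_i\,\mathbb EE_i-\frac{\alpha^2\mu}{16}\sum_HP_H\theta_{Hi}\|z_H-z_i^+\|^2.$$

Summing over $i$ and using (5), we find that for $\varepsilon=0$,

$$\Delta\le\sum_ip_i\,\mathbb EE_i-\Gamma S.\tag{9}$$

By (7), this is at most $Ls\sqrt S-\Gamma S/2\le L^2s^2/(2\Gamma)$, which proves (a).

*The gain from R4.* Let $s=0$, and suppose that R4 replaces $x_i$. Put

$$c=(z_{H_i}+z_{\tilde H_i})/2,\qquad c'=(o_{H_i}-o_{\tilde H_i})/2.$$

Averaging over the selection in R2 gives $\mathbb Ef^i(x_i)\le\mathbb Ef^i(c+c')+\mathbb EE_i$. Exchanging $H_i$ and $\tilde H_i$ preserves $c$ and negates $c'$, so $\mathbb E\langle\nabla f^i(c),c'\rangle=0$. Smoothness and (8) now give

$$\mathbb Ef^i(c+c')\le\mathbb Ef^i(z_{H_i})-\frac\mu4\operatorname{Var}(z_{H_i})+\frac\beta4\mathbb E\|o_{H_i}\|^2.$$

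We have $\sum_ip_i\operatorname{Var}(z_{H_i})=Y$ and $\sum_ip_i\mathbb E\|o_{H_i}\|^2\le nS$. Combining this with (7) and (9) yields

$$\Delta\le\frac{\Gamma S}2-(1-\varepsilon)\Gamma S+\frac{\varepsilon\beta nS}4-\frac{\varepsilon\mu Y}4\le-\frac{\varepsilon\mu Y}4,$$

because $\varepsilon\beta n=\Gamma$ and $\varepsilon\le1/4$. Finally, for $s=0$, each of R2, R3 and R4 preserves the mean $\bar z_i$. □

### 3.3. A Polynomial-Time Variant

Suppose that Assumption 3 holds, $2\le k\le n$, and

$$J=\Big\lfloor\frac{\alpha}{19\kappa\delta}\Big\rfloor\ge1.$$

In this range, two moments can replace the distribution $P$. Let $\mathcal K$ be the set of tuples $X=(p,y_1,\dots,y_n,\bar x,\zeta)$ such that $\sum_ip_i\ge h$, $\zeta\le R^2$, and some symmetric matrix $Z$ with trace $\zeta$ satisfies

$$\begin{pmatrix}1&p_i&\bar x^{\mathsf T}\\p_i&p_i&y_i^{\mathsf T}\\\bar x&y_i&Z\end{pmatrix}\succeq0\qquad\text{for all }i.\tag{10}$$

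This set is compact and convex. It contains the tuple $X^\star$ with $p_i=\mathbf 1\{i\in H^\star\}$, $y_i=p_iz^\star$, $\bar x=z^\star$ and $\zeta=\|z^\star\|^2$.

Given $X\in\mathcal K$, put $\Sigma=Z-\bar x\bar x^{\mathsf T}$. Taking a Schur complement in (10) gives vectors $v_i$ with

$$y_i-p_i\bar x=\Sigma^{1/2}v_i,\qquad\|v_i\|^2\le p_i(1-p_i).$$

Let $\chi_i=\|v_i\|/p_i$, with $\chi_i=0$ if $p_i=0$. Then

$$\sum_ip_i\chi_i^2\le F.\tag{11}$$

Put $K=(k-1)J$ and $\tau_j=2^{j-1}\sqrt\delta$ for $1\le j\le K$. Split these indices into $J$ blocks of size $k-1$. The algorithm applies hyperplane rounding [25] at the scales in one random block.

---

**Algorithm 2: Semidefinite S-DOCO**

Start from any $X(1)\in\mathcal K$. At step $t$, use the quantities above for $X=X(t)$.

*Rounding Step:* Draw a uniform block and $\xi\sim N(0,I)$. If $\chi_i\le\tau_K$, let $j(i)$ be the least $j$ with $\chi_i\le\tau_j$. If $j(i)$ lies in the block and $\langle v_i,\xi\rangle>0$, then with probability $\chi_i/\tau_{j(i)}$ set

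$$x_i(t)=\bar x(t)+\sqrt{2\pi}\,J\tau_{j(i)}\Sigma^{1/2}\xi.$$

In all other cases, set $x_i(t)=\bar x(t)$.

*Report Step:* Node $i$ also receives $\bar x(t)$ and reports $g_i=\nabla f_t^i(\bar x(t))$. The root replaces a missing report, or one of norm above $L$, by zero.

*Update Step:* Let $d_i=\mathbb E_tx_i(t)-\bar x(t)$ and $\omega_i=\mathbb E_t\|x_i(t)-\bar x(t)\|^2$. Take a projected gradient ascent step on $\mathcal K$ for the affine function

$$\mathcal L_t(X)=\sum_i\Big[p_i\Big(\langle g_i,\bar x(t)+d_i\rangle+\frac\beta2\omega_i\Big)-\langle g_i,y_i\rangle\Big]-\frac{\mu h}2\big(\zeta-2\langle\bar x,\bar x(t)\rangle+\|\bar x(t)\|^2\big).\tag{12}$$

---

The step size is specified in the proof of Theorem 3. The projection is a semidefinite program of size polynomial in $n$ and $d$.

## 4. Main Results

The first theorem is the main result. It gives logarithmic regret against the exact optimum of the non-adversarial nodes.

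**Theorem 1 (Logarithmic Regret).** *Suppose Assumptions 1 and 3 hold and*

$$k\ge25\alpha^{-2}+1024\,\kappa\alpha^{-4}\,\delta(1+\ln n).\tag{13}$$

*With suitable parameters, Algorithm 1 is $k$-valued and, in every dimension and under every attack,*

$$\mathbb E\,Reg_T\le\frac{n_0L^2}{2\mu}(1+\ln T)+\frac{6144\,\kappa^3n^3L^2}{\alpha^3\mu}.\tag{14}$$

**Theorem 2 (Fewer Decisions).** *Suppose Assumption 1 holds and $k\ge13/\alpha$. Under Assumption 2, put*

$$\varphi=\frac{1024\,\delta^2}{\alpha^3k^2}\,\frac{nL^2}\mu.$$

*Under Assumption 3, multiply this value by $\min\{1,\exp(2-\frac{\alpha^3k}{256\kappa\delta})\}$. In either case, Algorithm 1 with suitable parameters is feasible and $k$-valued, and*

$$\mathbb E\,Reg_T\le\varphi T+\frac{n_0L^2}{2\mu}(1+\ln T)+B,\tag{15}$$

*where $B$ is independent of $T$ and $d$.*

**Theorem 3 (Polynomial Time).** *Suppose Assumptions 1 and 3 hold, $2\le k\le n$ and $J=\lfloor\alpha/(19\kappa\delta)\rfloor\ge1$. Algorithm 2 is $k$-valued and*

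$$\mathbb E\,Reg_T\le4^{-(k-1)J}\,\frac{nL^2}\mu\,T+O\Big(n^{3/2}J\,4^{(k-1)J}\frac{L^2}\mu\sqrt T\Big).\tag{16}$$

**Theorem 4 (Lower Bounds).** *Fix any network with $1\le F\le n-n_t$. In each case below, for every $k$-valued algorithm and every $T$, the bound holds for some attack and some admissible costs of the form $\frac\mu2\|x\|^2+\langle g,x\rangle$.*

*(a) Under Assumption 3, if $k\le2^{-15}\delta\log_2F$ and $d\ge F^{1/5}$, then*

$$\mathbb E\,Reg_T\ge2^{-2^{15}k/\delta}\,\frac{nG^2}\mu\,T.$$

*(b) Under Assumption 2 with a suitable simplex $\Omega$, if $2k\le\min\{F,d\}$, then*

$$\mathbb E\,Reg_T\ge\frac{\delta^2}{512k^2}\,\frac{nL^2}\mu\,T.$$

*(c) Under Assumption 3, if the algorithm is deterministic and $2k\le\min\{F,d\}$, then*

$$Reg_T\ge\frac{\delta^2}{128k^2}\,\frac{nG^2}\mu\,T.$$

**Corollary 1 (Agreement Threshold).** *Under Assumptions 1 and 3, let $k^\star$ be the least $k$ such that, in every dimension, some $k$-valued algorithm has worst-case expected network regret $o(T)$. If $\kappa$ is fixed and $\alpha$ is bounded away from zero, then*

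$$k^\star=\Theta(1+\delta\ln n).$$

**Remark 2.** *The additional decisions do not identify $z^\star$, which Proposition 1 rules out. Instead, the heterogeneity that conceals the attackers also makes a few extra decisions valuable, and this gain covers the damage. Parts (b) and (c) of Theorem 4 show that both unconstrained decisions and randomization are needed. Without either one, sublinear regret can require more than $F/2$ decisions. The numerical constants have not been optimized.*

### 4.1. Proof of the Upper Bounds

**Lemma 5.** *Suppose that, at every step of Algorithm 1 and for all admissible reports, $\eta|r_t(H)|\le1$ for all $H$ and*

$$\sum_HP_H\big(r_t(H)+\eta r_t(H)^2\big)\le\varphi.$$

*Then $\mathbb E\,Reg_T\le\varphi T+n/\eta+\frac{n_0L^2}{2\mu}(1+\ln T)$.*

**Proof.** Since $e^a\le1+a+a^2$ for $|a|\le1$, the total weight grows by a factor of at most $e^{\eta\varphi}$ per step. It starts at $|\mathcal H|\le e^n$. Thus every execution satisfies

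$$\sum_tr_t(H^\star)\le\varphi T+n/\eta.$$

The costs of $H^\star$ are fixed in advance and reported correctly. Hence the left side has the same expectation as $\sum_t\sum_{i\in H^\star}(f_t^i(x_i(t))-f_t^i(z_{H^\star}(t)))$.

Projected gradient descent with steps $1/(\mu t)$ has regret at most $\frac{L^2}{2\mu}(1+\ln T)$ on $\mu$-strongly convex functions with gradient norm at most $L$ [26]. Apply this to (3b) for the average cost of $H^\star$, and multiply by $n_0$. □

Put

$$M=\frac{6\kappa n^2L^2}\mu,\qquad\lambda=\frac\Gamma{\beta\ell}=\frac{\alpha^3m}{256\kappa\delta}.$$

Under Assumption 2, take $\kappa=1$ in $M$; the quantity $\lambda$ is not used in that case.

**Proof of Theorem 1.** Choose

$$m=\lceil256\kappa\alpha^{-3}\delta(1+\ln n)\rceil,\qquad s=0,\qquad\varepsilon=\frac{\alpha^3}{256\kappa},\qquad\eta=\frac{\varepsilon\mu}{24\kappa^2n^2L^2}.$$

Then $\lambda\ge1+\ln n$, so Lemma 4(b) applies. Its bound on the number of decisions is at most the right side of (13).

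It remains to bound the second moment of $r(H)$. The rounding does not depend on the current reports, so we may apply Lemma 4(b) to the admissible function $\frac\mu2\|x\|^2$ at every node. Since $\mathbb Ex_i=\bar z_i$, this gives

$$\sum_ip_i\operatorname{Var}(x_i)\le Y.\tag{17}$$

Given all randomness except the selection in R2, the decision $x_i$ has variance at most $nD^2$, and its mean is within $3D/2$ of $\bar z_i$. Thus $\operatorname{Var}(x_i)\le2nD^2$. By convexity and smoothness, $a_i=\mathbb Ef^i(x_i)-f^i(\bar z_i)$ satisfies

$$0\le a_i\le\frac\beta2\operatorname{Var}(x_i)\le\beta nD^2.$$

It follows that

$$|r(H)|\le\sum_{i\in H}\big(a_i+L\|\bar z_i-z_H\|\big)\le M\le1/\eta.$$

The Cauchy–Schwarz inequality and (17) give

$$\sum_HP_Hr(H)^2\le2n\Big(\sum_ip_ia_i^2+L^2Y\Big)\le2n\Big(\frac{\beta^2nD^2}2+L^2\Big)Y\le6\kappa^2n^2L^2Y.$$

Therefore $\eta\sum_HP_Hr(H)^2\le\varepsilon\mu Y/4\le-\Delta$. Lemma 5 with $\varphi=0$ yields (14). □

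**Proof of Theorem 2.** Choose $m=\lceil k/2\rceil$ and $\varepsilon=0$. Then $m+2+4/\alpha\le k$ and $\ell\le2\delta n/k$.

Under Assumption 2, or if $\lambda\le1$, take $s=\lfloor\ell\rfloor$. Otherwise take $s=\lfloor\ell e^{1-\lambda}\rfloor$, which satisfies condition (ii) of Lemma 4. In each case, Lemma 4(a) gives at most $k$ feasible decisions and

$$\Delta\le\frac{128L^2s^2}{\alpha^3\mu n}\le\frac\varphi2.$$

Under Assumption 2, $|r(H)|\le nLD\le M$. Under Assumption 3, condition on all randomness except the selection in R2. Then $x_i$ has its mean in $\Omega$ and variance at most $nD^2$, so $|r(H)|\le n(LD+\beta nD^2/2)\le M$.

Apply Lemma 5 with $\eta=\min\{1/M,\varphi/(2M^2)\}$. This gives (15) with $B=n/\eta$. □

**Proof of Theorem 3.** Each step uses $\bar x(t)$ and at most $k-1$ other points. For $i\in H^\star$, smoothness and strong convexity give

$$\mathbb E_tf_t^i(x_i(t))-f_t^i(z^\star)\le\langle g_i,\bar x(t)+d_i-z^\star\rangle+\frac\beta2\omega_i-\frac\mu2\|z^\star-\bar x(t)\|^2.$$

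Since $n_0\ge h$, we obtain $\mathbb E\,Reg_T\le\mathbb E\sum_t\mathcal L_t(X^\star)$.

At the current iterate, writing $\sigma^2=\operatorname{tr}\Sigma$, we have

$$\mathcal L_t(X(t))=\sum_i\Big[\langle g_i,p_id_i-\Sigma^{1/2}v_i\rangle+\frac\beta2p_i\omega_i\Big]-\frac{\mu h}2\sigma^2.\tag{18}$$

For $v\ne0$, we have $\mathbb E[\xi\,\mathbf 1\{\langle v,\xi\rangle>0\}]=v/(\sqrt{2\pi}\|v\|)$. Hence a node with $\chi_i\le\tau_K$ satisfies

$$p_id_i=\Sigma^{1/2}v_i,\qquad\omega_i=\pi J\chi_i\tau_{j(i)}\sigma^2\le\pi J(\delta+2\chi_i^2)\sigma^2.$$

A node with $\chi_i>\tau_K$ has $d_i=0$, $\omega_i=0$ and $\|\Sigma^{1/2}v_i\|\le\sigma p_i\chi_i^2/\tau_K$. By (11) and the choice of $J$,

$$\frac\beta2\sum_ip_i\omega_i\le\frac{3\pi}2\beta JF\sigma^2\le\frac{\mu h}4\sigma^2.$$

Substituting in (18) and using $F\le h/19$ gives

$$\mathcal L_t(X(t))\le\frac{LF\sigma}{\tau_K}-\frac{\mu h\sigma^2}4\le\frac{L^2F^2}{\mu h\tau_K^2}\le4^{-K}\frac{nL^2}\mu.\tag{19}$$

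Use the coordinates $(p,y/R,\bar x/R,\zeta/R^2)$, in which $\mathcal K$ has diameter at most $D_0=O(\sqrt n)$. We have $\|d_i\|\le\tau_KR$, $\omega_i\le\pi J\tau_K^2R^2$ and $\beta R\le L$. The gradient of (12) therefore has norm at most $G_0=O(nJ4^KL^2/\mu)$.

Online projected gradient ascent with steps $D_0/(G_0\sqrt t)$ has regret at most $\frac32D_0G_0\sqrt T$ on every such sequence of affine functions [27]. Together with (19), this proves (16). □

### 4.2. Proof of the Lower Bounds

In each construction, every node receives a cost sequence and follows the protocol. The scenarios differ only in which nodes are called adversarial. Every execution is thus also an execution without attackers. Consequently, all $n$ decisions take at most $k$ values, and their law does not depend on the scenario. It suffices to bound the average regret over the scenarios.

For part (a), we build many classes of nodes that can reinforce one another, although one decision helps only a bounded number of classes in total.

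Let $K\ge1$ be an integer and $q=2^{K+1}$. Index the first $q$ coordinates by the finite field $\mathbb F_q$. For each $p\in\mathcal P=\{2^{-1},\dots,2^{-K}\}$, fix a map $\mathbb F_q\to\{-1,0,1\}$ that takes each of the values $\pm1$ exactly $pq/2$ times. Apply it to the values of a uniformly random polynomial of degree at most three. This gives a random vector $a^{(p)}$ on a sample space of size $q^4$. Its first $q$ coordinates are four-wise independent, each equal to $1$ and to $-1$ with probability $p/2$. Any further coordinates are zero.

**Lemma 6.** *For every $x\in\mathbb R^d$,*

$$\sum_{p\in\mathcal P}p\,\mathbb E\Big(\frac2p\langle a^{(p)},x\rangle-\|x\|^2\Big)_+\le26.\tag{20}$$

**Proof.** The case $x=0$ is trivial. Write $x=ru$ with $r>0$ and $\|u\|=1$, and put $X=\langle a^{(p)},u\rangle/p$.

Since $\mathbb EX^2\le1/p$, the term indexed by $p$ is at most $2r\sqrt p$. The terms with $p<r^{-2}$ therefore sum to at most $2/(1-2^{-1/2})<7$.

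For $p\ge r^{-2}$, write $X=X'+X''$, where $X'$ collects the coordinates with $|u_j|>rp$. The inequality $2y-1\le2y^4$, valid for all real $y$, gives

$$(2rX-r^2)_+\le2r|X'|+2(X'')^4/r^2.$$

By the triangle inequality and four-wise independence,

$$\mathbb E|X'|\le\sum_{|u_j|>rp}|u_j|,\qquad\mathbb E(X'')^4\le\frac3{p^2}+\frac1{p^3}\sum_{|u_j|\le rp}u_j^4.$$

The term indexed by $p$ is thus at most

$$2\sum_{|u_j|>rp}rp|u_j|+2\sum_{|u_j|\le rp}\frac{u_j^4}{(rp)^2}+\frac6{r^2p}.$$

Sum the geometric series in $p$, separately for each $j$. The three expressions contribute at most $4$, $8/3$ and $12$. Adding $7$ proves (20). □

**Proof of Theorem 4.** *(a)* Take $K=\lceil2^{12}k/\delta\rceil$. The hypotheses give $q^5\le2^{2^{15}k/\delta}\le F$ and $q\le d$. Put $N=q^4\lfloor F/(Kq^4)\rfloor$, so that $F/2\le NK\le F$.

For each $p\in\mathcal P$, form a class of $N$ untrusted nodes. Assign them vectors $a_i$ whose empirical law is that of $a^{(p)}$, and put $c_i=a_i/p$. All other nodes have $c_i=0$. We first use the time-independent costs

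$$f^i(x)=\|x\|^2-2\langle c_i,x\rangle.$$

In scenario $j\in\mathbb F_q$, a node of class $p$ is normal if $a_{ij}=1$ and $a_i$ has at most $4pq$ nonzero coordinates. Otherwise it is adversarial. Nodes outside the classes are never adversarial.

Conditioned on $a^{(p)}_j=1$, the expected number of nonzero coordinates is $1+p(q-1)\le2pq$. By Markov's inequality, each scenario has at least $Np/4$ normal nodes in class $p$. Hence $\sum_{i\in H^\star}c_{ij}\ge NK/4$ in scenario $j$. The point $\frac{NK}{4n}\mathbf e_j$ then has total cost at most

$$-\frac{(NK)^2}{16n}\le-\frac{\delta NK}{32}\le-128kN.\tag{21}$$

If the decisions at some step are $x^1,\dots,x^k$, then

$$f^i(x_i)\ge-\sum_{l=1}^k\big(2\langle c_i,x^l\rangle-\|x^l\|^2\big)_+.$$

A node of class $p$ is normal in at most a fraction $4p$ of the scenarios. By Lemma 6, the algorithm's total cost on $H^\star$, averaged over the scenarios, is at least $-104kN$. Comparing with (21), the average regret per step is at least

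$$24kN\ge\frac{12\delta n}K\ge\frac{12n}{K^2}\ge\frac{12n}q.$$

Finally, replace $f^i(x)$ by $\frac{\mu\rho^2}2f^i(x/\rho)$ with $\rho=G/(\mu q^{3/2})$. Since $\|c_i\|\le q^{3/2}$, these costs satisfy Assumption 3. The average regret per step becomes at least $6nG^2/(\mu q^4)$, which proves (a).

*(b)* Form $2k$ groups of $N=\lfloor F/(2k)\rfloor\ge F/(4k)$ untrusted nodes. Let

$$\rho=\frac{NL}{4\mu n},\qquad\Omega=\operatorname{conv}\{0,\rho\mathbf e_1,\dots,\rho\mathbf e_{2k}\}.$$

Nodes of group $j$ have cost $\frac\mu2\|x\|^2-\phi_j(x)$, where $\phi_j(x)=\frac L2\langle\mathbf e_j,x\rangle$. The other nodes have cost $\frac\mu2\|x\|^2$. These costs are admissible, and every feasible $x$ satisfies

$$\sum_{j=1}^{2k}\phi_j(x)_+\le\frac{L\rho}2,\qquad\text{while}\qquad\phi_j(\rho\mathbf e_j)=\frac{L\rho}2.\tag{22}$$

In scenario $j$, all groups except group $j$ are adversarial. By (22), the algorithm's average cost per step is at least $-NL\rho/4$. The point $\rho\mathbf e_j$ costs at most $\mu n\rho^2/2-NL\rho/2$ in scenario $j$. The difference is

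$$\frac{N^2L^2}{32\mu n}\ge\frac{\delta^2}{512k^2}\,\frac{nL^2}\mu.$$

*(c)* Use the groups and scenarios of (b), with $L$ replaced by $2G$ and

$$\phi_j(x)=G\big(\rho-\|x-\rho\mathbf e_j\|\big).$$

We have $\phi_j(0)=0$, and for $x\ne0$,

$$\phi_j(x)_+\le\frac G\rho\big(2\rho\langle\mathbf e_j,x\rangle-\|x\|^2\big)_+\le G\rho\,\frac{\langle\mathbf e_j,x\rangle^2}{\|x\|^2}.$$

Thus (22) holds on all of $\mathbb R^d$.

At step $t$, give node $i$ of group $j$ the cost $\frac\mu2\|x\|^2+\langle g,x\rangle$, where $g$ is a subgradient of $-\phi_j$ at $x_i(t)$. Then $\|g\|\le G$. Since the algorithm is deterministic, this sequence can be fixed in advance. By the subgradient inequality, the regret against any fixed point is at least the regret for the costs $\frac\mu2\|x\|^2-\phi_j(x)$. The computation in (b) completes the proof. □

**Proof of Corollary 1.** Theorem 1 gives the upper bound. Theorem 4(a) gives $k^\star>2^{-15}\delta\log_2F$. The lower bound follows from $k^\star\ge1$ and $\delta\ln F=\delta\ln n-\delta\ln(1/\delta)\ge\delta\ln n-1$. □

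## 5. An Illustrative Example

The following exact calculation shows how a second decision can help nodes that do not form a cluster. Let $h\ge F$ trusted nodes have cost $\frac12\|x\|^2$ on $\mathbb R^F$. Let the $i$th untrusted node have cost $\frac12\|x-\mathbf e_i\|^2$. The untrusted minimizers are farther from one another than from the origin.

If $j$ untrusted nodes are normal, the optimum of (1) saves $j/(2(h+j))$ compared with the origin. A single decision must be the origin to be optimal for $j=0$. It then has regret $\delta/2$ per step for $j=F$.

Now keep the trusted nodes at the origin and give the untrusted nodes the decision $\frac1F\sum_i\mathbf e_i$. Each normal node saves $1/(2F)$, so the regret per step is

$$\frac j{2(h+j)}-\frac j{2F}\le0\qquad\text{for every }j.$$

Two decisions thus remove the floor without identifying any attacker. The construction in Theorem 4(a) defeats this simple remedy by placing the untrusted nodes at many different scales.

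## 6. Conclusions

We determined how much agreement a network with a trusted CDS must give up to compete with the exact optimum of its non-adversarial agents. For smooth unconstrained strongly convex problems, with a fixed condition number and a non-adversarial fraction bounded below, $\Theta(1+\delta\ln n)$ decisions are necessary in the worst dimension. This many also suffice for logarithmic expected network regret. Constraints or determinism can raise the requirement above $F/2$.

Three questions remain open. We do not know whether the guarantee of Theorem 1 can be attained in polynomial time; Algorithm 1 stores exponentially many states and collects entire cost functions, while Algorithm 2 retains an exponentially small linear term. The sharp dependence of the threshold on $\kappa$ and $\alpha$ is also unknown, as is its value in low dimension.
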